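# Sparse recovery with multivariable polynomial matrices over large fields: the optimal number of columns up to logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graphs of the homogeneous polynomials of degree $r$ in $n$ variables over $\mathbb F_q$ form the columns of a $0,1$-matrix, which is known to recover vectors with about $q/r$ nonzero entries. We ask how many columns can be kept if every $k$-sparse vector must be recovered for a larger $k$. Fix $n,r\ge2$ and a non-integer $\kappa\in(1,n)$, and put $s=\lfloor\kappa\rfloor$. For $k=\lfloor q^\kappa\rfloor$ and $q\to\infty$, the answer is
$$q^{\binom{n+r-1}{r}-\binom{s+r-1}{r}+s}$$
up to a power of $\log q$. The upper bound holds for every decoder. The lower bound is attained by $l_1$ minimization with a random set of columns.

## 1 Introduction

Compressed Sensing (CS) reconstructs a sparse vector from a small number of linear measurements. A measurement matrix is judged by its number of rows, its number of columns, and the sparsity up to which reconstruction always succeeds. Random matrices balance these quantities essentially optimally. For most algebraic matrices the best balance is unknown, because their analysis rests on inner products of pairs of columns.

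DeVore [2] constructed $0,1$-matrices from graphs of polynomials in one variable. The paper [1] replaced these by homogeneous polynomials (forms) of degree $r$ in $n$ variables. Over $\mathbb F_q$ this gives $q^{n+1}$ rows, but the guaranteed sparsity stays near $q/r$ for every $n$. The full matrix indeed fails at sparsity $q$ (Note 1).

We determine how far the sparsity can be raised by giving up columns. Put $D_j=\binom{j+r-1}{r}$, so that there are $q^{D_n}$ forms. Let $n,r\ge2$ be fixed, let $q$ be large, and let $1\le s\le n-1$. Throughout the range
$$\frac{q^s}{2}<k\le \frac{q^{s+1}}{(\log q)^{O(1)}},$$
the largest submatrix that recovers all $k$-sparse vectors has $q^{D_n-D_s+s}$ columns, up to a power of $\log q$ (Theorem 7.1). The optimal exponent is therefore a step function of $\log_q k$, and each additional variable adds a step. On the last step the sparsity comes within logarithmic factors of the rank. The columns are selected at random, so the submatrices are not explicit.

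## 2 Recovery of sparse vectors

A vector $u\in\mathbb R^m$ is $k$-sparse if its number $\|u\|_0$ of nonzero entries is at most $k$. Given a matrix $\Phi$ and the data $y=\Phi u$, the two standard reconstruction problems are
$$P_0:\ \min_v\|v\|_0\ \text{ subject to }\Phi v=y,\qquad\qquad P_1:\ \min_v\|v\|_1\ \text{ subject to }\Phi v=y .$$
We say that $P_i$ *has order $k$* for $\Phi$ if every $k$-sparse $u$ is the unique solution of $P_i$ with $y=\Phi u$.

The problem $P_0$ has order $k$ exactly when distinct $k$-sparse vectors have distinct measurements. This condition is necessary for every decoder, including $P_1$.

We write $\Phi_\Omega$ for the submatrix with column set $\Omega$, $v_S$ for the restriction of $v$ to $S$, and $\sigma_k(u)_1$ for the $l_1$ distance from $u$ to the $k$-sparse vectors. Norms without a subscript are Euclidean or operator norms.

## 3 On conditions for recovery by $P_1$

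**Definition 3.1:** Let $\Phi$ have unit columns $\phi_i$. Its *coherence* is $\max_{i\ne j}|\langle\phi_i,\phi_j\rangle|$. Its *restricted isometry (RIP) constant* $\delta_k$ is the least $\delta$ such that $\big|\|\Phi u\|^2-\|u\|^2\big|\le\delta\|u\|^2$ for all $k$-sparse $u$.

Coherence $\mu$ gives recovery up to order about $1/\mu$ [3], and a small $\delta_{3k}$ gives order $k$ [4]. We shall use the null space property instead. The following lemma is standard [5].

**Lemma 3.2:** Suppose that
$$\|v_S\|_1\le\tfrac14\|v\|_1\qquad\text{whenever }\Phi v=0\text{ and }|S|\le k. \tag{1}$$
Then, for every $u$, each solution $\hat u$ of $P_1$ with $y=\Phi u$ satisfies $\|\hat u-u\|_1\le4\sigma_k(u)_1$. In particular, $P_1$ has order $k$.

**Proof:** Put $v=\hat u-u$, and let $S$ index the $k$ entries of $u$ that are largest in absolute value. From $\|\hat u\|_1\le\|u\|_1$ we get $\|v_{S^c}\|_1\le\|v_S\|_1+2\sigma_k(u)_1$. Hence $\|v\|_1\le\frac12\|v\|_1+2\sigma_k(u)_1$. ∎

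For binary matrices, Xia, Liu, Jiang and Zheng [6] and Lotfi and Vidyasagar [7] improved the coherence guarantees by constant factors. For the matrices of [1] these guarantees remain $O(q)$.

Tropp [8], Barg, Mazumdar and Wang [9] and Schnass [10] studied random sets of columns. Their sets are smaller than the number of rows and serve as typical supports. Our sets can be far larger than the number of rows, and recovery must hold for all supports inside them.

Closest in spirit are the constructions of Bourgain, Dilworth, Ford, Konyagin and Kutzarova [11] and of Kümmerle and Mixon [12]. They pass the square-root barrier by selecting columns of other algebraic frames, the latter up to the power $2/3-o(1)$ of the number of rows. Their selections are explicit and satisfy the RIP, but they do not determine the largest possible selection. We know of no published result that does so for the matrices of [1].

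Our proof adapts three known ideas.

- Using the restriction of a polynomial to a random subspace as advice comes from list decoding [13, 14].
- Sampling the entries of a vector in proportion to their size is Maurey's empirical method, used in CS by Rudelson and Vershynin [15].
- Covering all bad sets by a few small sets is the container method [16, 17].

The new steps are the projection inequality of Theorem 5.1 and the selection criterion of Theorem 6.1.

## 4 CS matrices from homogeneous polynomials and a bound on their submatrices

Let $q$ be a prime power, $n\ge2$ and $2\le r<q$. Let $\mathcal P_r$ be the space of forms of degree $r$ in $n$ variables over $\mathbb F_q$. It has $m=q^{D_n}$ elements. The matrix $\Phi_0$ of [1] has rows $(x,y)\in\mathbb F_q^n\times\mathbb F_q$ and columns $f\in\mathcal P_r$. The entry is $1$ if $f(x)=y$ and $0$ otherwise.

The zero form is omitted in [1]. This makes no difference for proper subsets of $\mathcal P_r$, since adding a fixed form to all columns only permutes the rows.

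Many rows of $\Phi_0$ are redundant. For $a\ne0$ the rows $(x,y)$ and $(ax,a^ry)$ coincide. The rows with $x=0$ are constant, and the $q$ rows with any given $x$ add up to the all-ones row.

Choose a set $X$ containing one nonzero vector from each line through the origin, and put $N=|X|=(q^n-1)/(q-1)$. Define the unit vectors
$$\phi_f=N^{-1/2}\sum_{x\in X}e_{(x,f(x))}\in\mathbb R^{X\times\mathbb F_q}.$$
The matrix $\Phi$ with these columns has fewer than $2q^n$ rows and the same kernel as $\Phi_0$. All statements about $P_0$ and $P_1$ thus apply to both matrices.

A nonzero polynomial of degree $r$ has at most $rq^{n-1}$ zeros in $\mathbb F_q^n$ [18, Theorem 6.13]. For distinct forms this gives
$$0\le\langle\phi_f,\phi_g\rangle\le\frac{rq^{n-1}-1}{q^n-1}\le\frac rq .$$
From now on put $\mu=r/q$. Then
$$\Big\|\sum_{f\in T}\phi_f\Big\|^2\le|T|+\mu|T|^2\qquad(T\subseteq\mathcal P_r). \tag{2}$$

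**Definition 4.1:** For $i=0,1$, let $M_i(k)$ be the largest size of a set $\Omega\subseteq\mathcal P_r$ such that $P_i$ has order $k$ for $\Phi_\Omega$. Thus $M_1(k)\le M_0(k)$.

**Theorem 4.2:** If $1\le s\le n$ and $k>q^s/2$ is an integer, then $M_0(k)\le q^{D_n-D_s+s}$.

**Proof:** Let $\mathcal V\subseteq\mathcal P_r$ consist of the forms in $x_1,\dots,x_s$ alone. It has dimension $D_s$. On a coset $f_0+\mathcal V$, the row $(x,y)$ of $\Phi_0$ is the indicator of the condition
$$g(x_1,\dots,x_s)=y-f_0(x),\qquad g\in\mathcal V .$$
This function of $g$ is either constant or the indicator of a condition $g(z)=y'$. By homogeneity, $z$ may be taken from a fixed set of $(q^s-1)/(q-1)$ representatives of the lines in $\mathbb F_q^s$. For each $z$, the $q$ indicators add up to $1$. The columns in the coset therefore have rank at most
$$1+(q-1)\frac{q^s-1}{q-1}=q^s .$$

If $\Omega$ contains $q^s+1\le2k$ forms from one coset, then $\Phi_\Omega$ has a nonzero kernel vector with at most $2k$ nonzero entries. Two distinct $k$-sparse vectors then have the same measurements. Hence each of the $q^{D_n-D_s}$ cosets contributes at most $q^s$ forms. ∎

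**Note 1:** The full matrix already fails at $k=q$. The families $\{ax_1^r\}_{a\in\mathbb F_q}$ and $\{ax_1^r+x_1^{r-1}x_2\}_{a\in\mathbb F_q}$ each take every value once where $x_1\ne0$, and vanish where $x_1=0$. So their column sums are equal.

**Note 2:** Let $\bar\phi$ be the vector with all entries $1/(q\sqrt N)$. Since $\langle\phi_f,\bar\phi\rangle=\|\bar\phi\|^2=1/q$, any $k$ columns satisfy $\|\sum\phi_f\|^2\ge k^2/q$. Every submatrix therefore has coherence at least $1/q-1/|\Omega|$, and has $\delta_k\ge k/q-1$ for $k\le|\Omega|$. For large submatrices, neither criterion of Definition 3.1 can certify an order beyond $O(q)$.

## 5 On projecting the columns to a subspace of small dimension

The obstruction in Theorem 4.2 is a subspace that contains $q^{D_s-s}$ columns per dimension. We now show that no subspace of dimension well below $q^{s+1}/r^2$ does much better, even approximately.

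**Theorem 5.1:** Let $1\le s\le n$ and $K\ge1$. Let $T\subseteq\mathcal P_r$ be nonempty, and let $\Pi$ be an orthogonal projection of rank at most $K$ on $\mathbb R^{X\times\mathbb F_q}$. Then
$$\frac1{|T|}\sum_{f\in T}\|\Pi\phi_f\|^2\le2\left(\frac{Kq^{D_s-s}}{|T|}\right)^{1/2}+8\left(\frac{r^2K}{q^{s+1}}\right)^{1/3}+4\left(\frac rq\right)^{1/2}. \tag{3}$$

**Proof:** Put $\xi=r^2K/q^{s+1}$, and write $\operatorname{avg}_f$ for the average over $f\in T$. The left side of (3) is at most $1$, and $D_s\ge s$. So we may assume $\xi\le1$ and $K\le|T|$.

If $|T|\le1/\mu$, Gershgorin's theorem gives $\|\Phi_T\|^2\le2$. The left side of (3) is then at most $2K/|T|\le2(K/|T|)^{1/2}$, as required. Assume from now on that $|T|>1/\mu$.

*Step 1: removing crowded rows.* Let $d(z)$ be the number of $f\in T$ whose graph contains $z\in X\times\mathbb F_q$. By (2),
$$\frac1N\sum_zd(z)^2\le2\mu|T|^2 .$$
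Put $\lambda=r\xi^{-1/3}\ge1$, and call $z$ *crowded* if $d(z)>\lambda|T|/q$. Let $J$ be the coordinate projection onto the other rows. Then
$$\operatorname{avg}_f\|(I-J)\phi_f\|^2=\frac1{N|T|}\sum_{z\text{ crowded}}d(z)\le\frac{q}{\lambda N|T|^2}\sum_zd(z)^2\le2\xi^{1/3}.$$
Put $A=\Pi J$ and $\alpha=\operatorname{avg}_f\|A\phi_f\|^2$. It follows that
$$\operatorname{avg}_f\|\Pi\phi_f\|^2\le2\alpha+4\xi^{1/3}. \tag{4}$$
We shall use that $\|A\|\le1$, that $\sum_z\|Ae_z\|^2\le K$, and that $Ae_z=0$ for crowded $z$.

*Step 2: restricting to a random subspace.* For a vector $w$, let $w^x$ agree with $w$ on $\{x\}\times\mathbb F_q$ and vanish elsewhere. Put $\psi_f=\phi_f-\bar\phi$, so that $\|\psi_f\|\le1$.

Let $H$ be a uniformly random $s$-dimensional subspace of $\mathbb F_q^n$. It contains $h=(q^s-1)/(q-1)$ points of $X$, and $qh\ge q^s$. Define
$$\psi_f^H=\frac Nh\sum_{x\in X\cap H}\psi_f^x .$$
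Each $x\in X$ lies in $H$ with probability $h/N$, so $\mathbb E_H\psi_f^H=\psi_f$.

The vector $\psi_f^H$ depends only on the restriction $g=f|_H$, and we also write it as $\psi_g^H$. The same convention applies to $\phi_f^x$ and $\psi_f^x$ for $x\in X\cap H$. The restrictions form a space $\mathcal P_H$ with $q^{D_s}$ elements. We claim that
$$\mathbb E_H\sum_{g\in\mathcal P_H}\|A\psi_g^H\|^2\le Kq^{D_s-s}, \tag{5}$$
$$\operatorname{avg}_f\mathbb E_H\|A\psi_f^H\|^2\le1+4\lambda K/q^s. \tag{6}$$

To prove (5), fix $H$ and take $g$ uniformly in $\mathcal P_H$. Its values on $X\cap H$ are uniform and pairwise independent. Indeed, for distinct $x,x'\in X$ there is a linear form $L$ with $L(x)=1$ and $L(x')=0$, and $L^r$ has the same two values. Hence the vectors $\psi_g^x$ have mean zero and are pairwise independent. Also
$$\mathbb E_g\|A\psi_g^x\|^2\le\mathbb E_g\|A\phi_g^x\|^2=\frac1{Nq}\sum_{y\in\mathbb F_q}\|Ae_{(x,y)}\|^2 .$$
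Summing over $x\in X\cap H$ and averaging over $H$ gives
$$\mathbb E_H\mathbb E_g\|A\psi_g^H\|^2\le\frac{N^2}{h^2}\cdot\frac hN\cdot\frac K{Nq}\le\frac K{q^s},$$
which is (5).

To prove (6), note that two distinct points of $X$ both lie in $H$ with probability
$$\frac{h(h-1)}{N(N-1)}=\rho\,\frac{h^2}{N^2},\qquad\text{where }0\le\rho\le1 .$$
Expanding the square, we obtain
$$\mathbb E_H\|A\psi_f^H\|^2=\rho\|A\psi_f\|^2+\Big(\frac Nh-\rho\Big)\sum_x\|A\psi_f^x\|^2\le1+\frac{2N}h\sum_x\big(\|A\phi_f^x\|^2+\|A\bar\phi^x\|^2\big).$$
Since $A$ vanishes on crowded rows,
$$\operatorname{avg}_f\sum_x\|A\phi_f^x\|^2=\frac1{N|T|}\sum_zd(z)\|Ae_z\|^2\le\frac{\lambda K}{Nq}.$$
By convexity, $\sum_x\|A\bar\phi^x\|^2\le K/(Nq)$. As $\lambda\ge1$ and $qh\ge q^s$, this proves (6).

*Step 3: grouping the forms by their restrictions.* Put $T_g=\{f\in T:f|_H=g\}$. Since $\phi_f=\bar\phi+\mathbb E_H\psi_f^H$,
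$$|T|\alpha=\sum_{f\in T}\langle A\phi_f,A\bar\phi\rangle+\mathbb E_H\sum_{g\in\mathcal P_H}\Big\langle A\sum_{f\in T_g}\phi_f,\ A\psi_g^H\Big\rangle .$$
The first sum is at most $|T|q^{-1/2}\le|T|\sqrt\mu$. By (2), the second term is at most
$$\mathbb E_H\sum_g\big(|T_g|^{1/2}+\sqrt\mu\,|T_g|\big)\|A\psi_g^H\| .$$
Apply the Cauchy–Schwarz inequality to the two parts, using (5) for the first and (6) for the second. This gives
$$\alpha\le\sqrt\mu+\left(\frac{Kq^{D_s-s}}{|T|}\right)^{1/2}+\sqrt\mu\left(1+\frac{4\lambda K}{q^s}\right)^{1/2}.$$
Because $\mu\lambda K/q^s=\xi^{2/3}$, the last term is at most $\sqrt\mu+2\xi^{1/3}$. Substitution in (4) proves (3). ∎

## 6 On selecting columns at random

In this section $\Phi$ is any real matrix with unit columns $\phi_1,\dots,\phi_m$, where $m\ge2$. Put
$$\ell=\lceil\log_2(4m)\rceil,\qquad\eta=\frac1{400\ell^4},\qquad\Lambda=\frac{512\ell}{\eta^2}. \tag{7}$$

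**Theorem 6.1:** Let $W\ge1$ and $K_0>0$. Suppose that $\Phi$ has coherence at most $\eta$, and that
$$\frac1{|T|}\sum_{i\in T}\|\Pi\phi_i\|^2\le\frac{\eta^2}4 \tag{8}$$
whenever $1\le K\le K_0$, $|T|\ge KW$, and $\Pi$ is an orthogonal projection of rank at most $K$.

Form $\Omega$ by keeping each column independently with probability $\theta=1/(\Lambda W)$. Then, with probability at least $1-1/m$, the matrix $\Phi_\Omega$ satisfies (1) for every $k\le K_0/\Lambda$.

We need two lemmas.

**Lemma 6.2:** Let $Y$ be a finite sum of independent random variables, each bounded by $2\eta$ in absolute value. If $|\mathbb EY|\ge2\eta$, then $\Pr(|Y|\ge\eta)\ge3/128$.

**Proof:** Let $\nu$ and $\tau^2$ be the mean and variance of $Y$. The centered summands are bounded by $4\eta$, so
$$\mathbb E(Y-\nu)^4\le3\tau^4+16\eta^2\tau^2\le3\tau^4+4\nu^2\tau^2 .$$
Hence $\mathbb EY^4\le8\nu^4+8\,\mathbb E(Y-\nu)^4\le24(\mathbb EY^2)^2$. By the Paley–Zygmund inequality, $Y^2\ge\frac14\mathbb EY^2\ge\eta^2$ with probability at least $(3/4)^2/24=3/128$. ∎

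For an integer $t\ge1$, call a set *$t$-heavy* if it equals $\{i:|v_i|\ge3\eta/t\}$ for some $v\in\ker\Phi$ with $\|v\|_1=1$. The next lemma says that a short sample from $v$ is enough to halve a set known to contain these indices.

**Lemma 6.3:** Assume the hypotheses of Theorem 6.1. Let $K=\Lambda t\le K_0$ and $|T|\ge KW$. There is a family of at most $2^{32\ell^2t}$ subsets of $T$, each of size at most $|T|/2$, such that every $t$-heavy subset of $T$ is contained in one of them.

**Proof:** The matrix $|T|^{-1}\sum_{i\in T}\phi_i\phi_i^{\mathsf T}$ is positive semidefinite and has trace $1$. Let $\Pi$ project onto the span of its eigenvectors with eigenvalue greater than $1/K$. Then $\Pi$ has rank at most $K$. The vectors $w_i=(I-\Pi)\phi_i$ satisfy
$$\sum_{i\in T}\langle w_i,y\rangle^2\le\frac{|T|}K\|y\|^2\qquad\text{for all }y. \tag{9}$$

Put $R=32\ell$. A *sample* is an array of indices $j_{ab}\in\{1,\dots,m\}$ and signs $\epsilon_{ab}$, for $1\le a\le t$ and $1\le b\le R$. There are $(2m)^{Rt}\le2^{32\ell^2t}$ samples. Put $y_b=\sum_a\epsilon_{ab}\phi_{j_{ab}}$, and call the sample *admissible* if $\sum_b\|y_b\|^2\le2Rt$.

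To an admissible sample we associate the union of three sets:

- $T_1=\{i\in T:\|\Pi\phi_i\|>\eta\}$. By (8), $|T_1|\le|T|/4$.
- $T_2$, the set of $i\in T$ that occur in the sample. Here $|T_2|\le Rt\le K/8\le|T|/8$.
- $T_3=\{i\in T:|\langle w_i,y_b\rangle|\ge\eta\text{ for some }b\}$. By (9), $|T_3|\le2Rt|T|/(\eta^2K)=|T|/8$.

These unions form our family, and each has size at most $|T|/2$.

Now let $S\subseteq T$ be $t$-heavy, with corresponding kernel vector $v$. Draw the indices $j_{ab}$ independently, taking the value $j$ with probability $|v_j|$. Put $\epsilon_{ab}=\operatorname{sgn}v_{j_{ab}}$. Each $\epsilon_{ab}\phi_{j_{ab}}$ is a unit vector with mean $\Phi v=0$. So $\mathbb E\|y_b\|^2=t$, and by Markov's inequality the sample is admissible with probability at least $1/2$.

For $i\in S\setminus T_1$, define
$$Y_{ib}=\sum_{a=1}^t\epsilon_{ab}\langle w_i,\phi_{j_{ab}}\rangle\,\mathbf 1[j_{ab}\ne i].$$
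For $j\ne i$ we have $|\langle w_i,\phi_j\rangle|\le|\langle\phi_i,\phi_j\rangle|+\|\Pi\phi_i\|\le2\eta$. Moreover, $\Phi v=0$ gives
$$|\mathbb EY_{ib}|=t\Big|\sum_{j\ne i}v_j\langle w_i,\phi_j\rangle\Big|=t|v_i|\big(1-\|\Pi\phi_i\|^2\big)\ge3\eta(1-\eta^2)\ge2\eta .$$
By Lemma 6.2 and independence in $b$, the probability that $|Y_{ib}|<\eta$ for all $b$ is at most
$$e^{-3R/128}=e^{-3\ell/4}\le2^{-\ell}\le\frac1{4m}.$$

A union bound over $i$ shows that, for some admissible sample, every $i\in S\setminus T_1$ has $|Y_{ib}|\ge\eta$ for some $b$. If such an $i$ is not in $T_2$, then $Y_{ib}=\langle w_i,y_b\rangle$, and so $i\in T_3$. Thus $S\subseteq T_1\cup T_2\cup T_3$. ∎

**Proof of Theorem 6.1:** Fix an integer $t$ with $1\le t\le K_0/\Lambda$. Start with $\{1,\dots,m\}$, and repeatedly replace each set of size at least $\Lambda tW$ by the family given in Lemma 6.3. Sizes halve, so the process ends within $\ell$ rounds.

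We obtain a family $\mathcal C_t$ of at most $2^{32\ell^3t}$ sets, each of size less than $\Lambda tW=t/\theta$. Every $t$-heavy set lies in one of them, and $\mathcal C_t$ does not depend on $\Omega$.

Put $B=33\ell^3$. For $T\in\mathcal C_t$,
$$\Pr\big(|\Omega\cap T|\ge Bt\big)\le\binom{|T|}{Bt}\theta^{Bt}\le(e/B)^{Bt}\le2^{-Bt}.$$
Summing over $T$ and $t$ gives at most $\sum_{t\ge1}2^{-\ell^3t}\le1/m$. Assume that none of these events occurs.

Let $v\in\ker\Phi$ be supported in $\Omega$, with $\|v\|_1=1$. Let $v_1^*\ge v_2^*\ge\cdots$ be the absolute values of its entries, followed by zeros. The $t$-heavy set of $v$ lies in $\Omega\cap T$ for some $T\in\mathcal C_t$, so it has fewer than $Bt$ elements. Therefore
$$v_{Bt}^*<3\eta/t\qquad(1\le t\le K_0/\Lambda).$$
Also $v_1^*\le\eta$, because $v_i=-\sum_{j\ne i}v_j\langle\phi_i,\phi_j\rangle$.

For an integer $k\le\min(m,K_0/\Lambda)$, summing in blocks of length $B$ gives
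$$\sum_{j\le k}v_j^*\le B\eta+\sum_{t=1}^k\frac{3B\eta}t\le B\eta\,(4+3\ln m)\le3B\eta\ell=\frac{99}{400}.$$
This proves (1). ∎

## 7 The optimal number of columns in $n$ variables

We return to the matrices of Section 4, with $m=q^{D_n}$ and $\ell=\lceil\log_2(4m)\rceil$.

**Theorem 7.1:** There is an absolute constant $C$ with the following property. Let $n,r\ge2$ and $1\le s\le n-1$, and let $q\ge Cr\ell^{16}$ be a prime power. For every integer $k$ with
$$\frac{q^s}2<k\le\frac{q^{s+1}}{Cr^2\ell^{33}},$$
we have
$$\frac{q^{D_n-D_s+s}}{C\ell^{25}}\le M_1(k)\le M_0(k)\le q^{D_n-D_s+s}.$$
The lower bound is attained, with probability at least $1-2/q$, by keeping the columns independently with a suitable common probability. For that submatrix, every solution of $P_1$ satisfies $\|\hat u-u\|_1\le4\sigma_k(u)_1$, for all $u$.

**Proof:** The upper bound is Theorem 4.2. For the lower bound, take $\eta$ and $\Lambda$ from (7), and put
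$$W=576\,\eta^{-4}q^{D_s-s},\qquad K_0=\Big(\frac{\eta^2}{96}\Big)^3\frac{q^{s+1}}{r^2}.$$
If $C$ is large enough, then $q\ge2304\,r\eta^{-4}$. In particular, the coherence is at most $r/q\le\eta$.

For $1\le K\le K_0$ and $|T|\ge KW$, each of the three terms on the right of (3) is at most $\eta^2/12$. Hence (8) holds, and Theorem 6.1 applies with
$$\theta=\frac1{\Lambda W}=c_1\frac{q^{s-D_s}}{\ell^{25}},\qquad\frac{K_0}\Lambda=c_2\frac{q^{s+1}}{r^2\ell^{33}},$$
where $c_1,c_2>0$ are absolute constants.

It remains to count the columns. Since $D_n-D_{n-1}\ge2$, we have $D_n-D_s+s\ge3$. Using $q^2\ge4\cdot2304^2\eta^{-8}$, we get
$$\theta m\ge\frac{\eta^6q^3}{512\cdot576\,\ell}\ge4q .$$
By Chebyshev's inequality, $|\Omega|\ge\theta m/2$ except with probability at most $4/(\theta m)\le1/q$. The total failure probability is at most $1/m+1/q\le2/q$. Take $C\ge\max(2/c_1,1/c_2)$ and apply Lemma 3.2. ∎

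For fixed $n$ and $r$ we have $\ell=O(\log q)$, which gives the following.

**Corollary 7.2:** Fix $n,r\ge2$ and a non-integer $\kappa\in(1,n)$, and put $s=\lfloor\kappa\rfloor$. As $q\to\infty$ through prime powers,
$$\log_qM_i\big(\lfloor q^\kappa\rfloor\big)=\binom{n+r-1}r-\binom{s+r-1}r+s-O\Big(\frac{\log\log q}{\log q}\Big)\qquad(i=0,1).$$

For example, cubic forms in five variables give $q^{35}$ columns and, after removing redundant rows, fewer than $2q^5$ rows. The sparsity guaranteed in [1] is of order $q$. The best submatrices behave as follows.

| Sparsity $q^\kappa$ | $1<\kappa<2$ | $2<\kappa<3$ | $3<\kappa<4$ | $4<\kappa<5$ |
|---|---|---|---|---|
| Largest number of columns | $q^{35-o(1)}$ | $q^{33-o(1)}$ | $q^{28-o(1)}$ | $q^{19-o(1)}$ |

**Note 3:** For fixed $n$ and $r$, the submatrices in Theorem 7.1 have coherence of order $1/q$, by Note 2. With $s=n-1$ they recover all vectors of sparsity $q^{n-o(1)}$, which is nearly the $n$-th power of the inverse coherence.

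**Note 4:** We have not optimized the powers of $\ell$. The theorem leaves open the transition windows just below $q^s/2$, fields with $q<Cr\ell^{16}$, and the explicit construction of sets $\Omega$ of the optimal size.

## References

[1] *Deterministic construction of compressed sensing matrices using multivariable polynomials* (the source paper), Sections 4 and 6.

[2] R. A. DeVore, Deterministic constructions of compressed sensing matrices, *J. Complexity* 23 (2007), 918–925.

[3] D. L. Donoho and M. Elad, Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization, *Proc. Natl. Acad. Sci. USA* 100 (2003), 2197–2202.

[4] E. J. Candès and T. Tao, Decoding by linear programming, *IEEE Trans. Inform. Theory* 51 (2005), 4203–4215.

[5] A. Cohen, W. Dahmen and R. DeVore, Compressed sensing and best $k$-term approximation, *J. Amer. Math. Soc.* 22 (2009), 211–231.

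[6] S.-T. Xia, X.-J. Liu, Y. Jiang and H.-T. Zheng, Deterministic constructions of binary measurement matrices from finite geometry, arXiv:1301.5952.

[7] M. Lotfi and M. Vidyasagar, Compressed sensing using binary matrices of nearly optimal dimensions, arXiv:1808.03001.

[8] J. A. Tropp, On the conditioning of random subdictionaries, *Appl. Comput. Harmon. Anal.* 25 (2008), 1–24.

[9] A. Barg, A. Mazumdar and R. Wang, Restricted isometry property of random subdictionaries, arXiv:1506.06345.

[10] K. Schnass, Conditioning of incoherent sub-dictionaries sampled from a coherent dictionary, arXiv:2606.24323.

[11] J. Bourgain, S. Dilworth, K. Ford, S. Konyagin and D. Kutzarova, Explicit constructions of RIP matrices and related problems, *Duke Math. J.* 159 (2011), 145–185.

[12] C. Kümmerle and D. G. Mixon, Explicit restricted isometries with $k=m^{2/3-o(1)}$, arXiv:2611.14475.

[13] O. Goldreich and L. A. Levin, A hard-core predicate for all one-way functions, *Proc. 21st STOC* (1989), 25–32.

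[14] M. Sudan, L. Trevisan and S. Vadhan, Pseudorandom generators without the XOR lemma, *J. Comput. System Sci.* 62 (2001), 236–266.

[15] M. Rudelson and R. Vershynin, On sparse reconstruction from Fourier and Gaussian measurements, *Comm. Pure Appl. Math.* 61 (2008), 1025–1045.

[16] J. Balogh, R. Morris and W. Samotij, Independent sets in hypergraphs, *J. Amer. Math. Soc.* 28 (2015), 669–709.

[17] D. Saxton and A. Thomason, Hypergraph containers, *Invent. Math.* 201 (2015), 925–992.

[18] R. Lidl and H. Niederreiter, *Finite Fields*, 2nd ed., Cambridge University Press, 1997.
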